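\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\group}{\mathbb{G}}
\newcommand{\CG}{\mathbf{C}_{\group}}
\newcommand{\Ltwo}{\mathbf{L}_2}
\newcommand{\band}{\mathcal{B}}
\newcommand{\eig}{\mathcal{V}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\supn}[1]{\|#1\|_{\sup}}
\newcommand{\kword}[1]{\textbf{#1}}
\newcommand{\topic}[1]{\par\medskip\noindent\textbf{#1}.}
\newcommand{\step}[1]{\par\smallskip\noindent$#1^\circ$\ }

\title{An Elementary Construction of Fourier Bases\\
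Invariant Under Crystallographic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A theorem of Adams and Orbanz provides each crystallographic group with an
orthonormal Fourier basis of smooth, invariant Laplace eigenfunctions.
We give a short proof that reduces the theorem to the diagonalization of
symmetric matrices. It needs no Sobolev spaces, no spectral theory in
infinite dimensions, and no structure theory of crystallographic groups.
The proof also yields an explicit summation rule that recovers every
continuous invariant function uniformly from its Fourier coefficients.
Ordinary partial sums do not have this property, and we correct the original
statement on this point. As a complement, we give a direct proof that the
orbit space of a crystallographic group on $\R^n$ embeds into $\R^{2n+1}$.
\end{abstract}

\section{Introduction}

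Quantities such as the electron density of a crystal inherit the symmetries
of the atomic arrangement. They are functions on Euclidean space that are
invariant under a crystallographic group $\group$. If $\group$ consists of
shifts, such functions are expanded in sines and cosines. Adams and Orbanz
\cite[Theorem 7]{AO} extend this expansion to all crystallographic groups, by
using the invariant eigenfunctions of the Laplace operator as a basis.
Our aim is to prove their theorem with as few tools as possible.

The difficulty is to show that there are enough eigenfunctions. The proofs we
know obtain them either from the spectral theory of operators on a Hilbert
space, or from Bieberbach's theorem on the structure of $\group$. We show that
linear algebra suffices. Section~\ref{sec:related} compares the arguments and
gives the sources of the ideas we use.

\subsection{A non-technical overview}

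\noindent\textbf{Cutting off high frequencies}.
Suppose we pass an invariant function through a low-pass filter on $\R^n$.
If the filter treats all directions alike, it commutes with every isometry, so
the output is again invariant. The output is also band-limited, and approaches
the input as the bandwidth grows. It is therefore enough to expand
band-limited invariant functions.

\topic{Reduction to a matrix}
A band-limited function cannot vary quickly. If it is also invariant, it is
determined by finitely many samples in a single tile. The invariant functions
of a given bandwidth hence form a space of finite dimension. On this space,
the Laplacian is itself a filter, and is symmetric. Diagonalizing it produces
the eigenfunctions, which are smooth on all of $\R^n$ by construction.
Section~\ref{sec:band} contains the complete argument.

\topic{Convergence}
The last assertion of the theorem in \cite{AO} is worded in terms of uniformly
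convergent series, but its proof treats it as a statement about the closed span
of the basis. The two differ. We prove the statement about the closed span, in
an explicit form, and show that the literal one is false
(Section~\ref{sec:convergence}).

\topic{Embeddings}
Adams and Orbanz also represent invariant functions by embedding the orbit
space. Section~\ref{sec:nonlinear} treats this second result. It is
independent of the first.

\section{Preliminaries: Groups and invariant functions}
\label{sec:prelim}

We use the terminology of \cite{AO}, and write $|x|$ for the Euclidean norm.

\begin{definition}
A group $\group$ of isometries of $\R^n$ is \kword{crystallographic} if there
is an $n$-dimensional convex polytope $\Pi$ whose images $\phi\Pi$, for
$\phi\in\group$, cover $\R^n$ and have pairwise disjoint interiors.
We then say that $\group$ \kword{tiles} $\R^n$ with $\Pi$.
\end{definition}

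Such a group is countable, since the tiles have disjoint non-empty interiors.
Their boundaries are null sets, so
\begin{equation}
\label{eq:unfold}
\int_{\R^n}u(y)\,dy\;=\;\sum_{\phi\in\group}\int_\Pi u(\phi y)\,dy
\qquad\text{for every integrable }u .
\end{equation}
A function $f$ on $\R^n$ is \kword{invariant} if $f\circ\phi=f$ for all
$\phi\in\group$. Let $\CG$ be the space of continuous invariant functions
$\R^n\to\R$. Each of these takes all its values on the compact set $\Pi$, and
is in particular bounded. We equip $\CG$ with the supremum norm and the inner
product
\[
\ip{f,g}\;:=\;\int_\Pi f(x)g(x)\,dx .
\]
The restrictions of functions in $\CG$ are dense in $\Ltwo(\Pi)$. Indeed, a
continuous function with compact support in the interior of $\Pi$ extends to
an element of $\CG$ when it is copied to every tile.

From Fourier analysis, we need only the textbook rules for test functions.
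A \kword{Schwartz function} is a smooth function that decays faster than any
power of $|x|$, together with all its derivatives.

\begin{fact}[{e.g., \cite[Chapter I]{SW}}]
\label{fact:fourier}
If $u$ and $v$ are smooth and compactly supported on $\R^n$, then
$\check u(x):=(2\pi)^{-n}\int u(\xi)\exp(\mathrm{i}\,\xi\cdot x)\,d\xi$
is a Schwartz function, and
\[
\int\check u(x)\,dx=u(0),\qquad
\check u*\check v=(uv)^{\vee},\qquad
-\Delta\check u=(|\xi|^2u)^{\vee}.
\]
\end{fact}

\section{Linear representation: The invariant Fourier basis}
\label{sec:linear}

\subsection{Representation theorem}

For $\lambda\in\R$, let $\eig(\lambda)$ be the vector space of solutions
$e:\R^n\to\R$ of
\begin{equation}
\label{eq:eigen}
-\Delta e=\lambda e
\qquad\text{subject to}\qquad
e\circ\phi=e\quad\text{for all }\phi\in\group ,
\end{equation}
and let $k(\lambda):=\dim\eig(\lambda)$. We call $\lambda$ an
\kword{eigenvalue} if $k(\lambda)>0$. Solutions are understood to be twice
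continuously differentiable; Remark~\ref{rem:twice} shows that it makes no
difference if they are only required to be twice differentiable.
Throughout, we fix a smooth \kword{cutoff function}
\[
\chi:\R\to[0,1]
\qquad\text{with}\qquad
\chi=1\text{ on }(-\infty,1]
\quad\text{and}\quad
\chi=0\text{ on }[2,\infty).
\]

\begin{theorem}[Invariant Fourier basis]
\label{thm:main}
Suppose $\group$ is crystallographic and tiles $\R^n$ with $\Pi$.
\begin{enumerate}
\item[\rm(i)]
The eigenvalues form a sequence $0=\lambda_1<\lambda_2<\ldots$ with
$\lambda_i\to\infty$. Each multiplicity $k(\lambda_i)$ is finite, and all
solutions of \eqref{eq:eigen} are infinitely differentiable on $\R^n$.
\item[\rm(ii)]
There are solutions $e_1,e_2,\ldots$, exactly $k(\lambda_i)$ of them in each
space $\eig(\lambda_i)$, that restrict to an orthonormal basis of $\Ltwo(\Pi)$.
\item[\rm(iii)]
A function $f:\R^n\to\R$ is continuous and invariant if and only if it lies in
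the closure of $\operatorname{span}\{e_1,e_2,\ldots\}$ in the supremum norm.
In that case,
\begin{equation}
\label{eq:summation}
f\;=\;\lim_{r\to\infty}\;\sum_j\chi(\mu_j/r)\,c_je_j
\qquad\text{uniformly on }\R^n,
\end{equation}
where $c_j:=\ip{f,e_j}$ and $\mu_j$ is the eigenvalue of $e_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:band}.
\end{proof}

\subsection{In what sense the series converges}
\label{sec:convergence}

Parts (i) and (ii) contain all assertions of \cite[Theorem 7]{AO} but the last,
which says that $\CG$ consists of the uniformly convergent series
$\sum c_je_j$. Appendix B.1 of \cite{AO} identifies the set of such series with
the closed span, and Appendix G.2 accordingly reduces the assertion to the
first sentence of (iii). That identification is not valid for the supremum
norm. The sum of a uniformly convergent series $\sum c_je_j$ is certainly in
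$\CG$, but the converse requires either weights as in \eqref{eq:summation} or
an additional hypothesis:

\begin{proposition}[Ordinary partial sums]
\label{prop:partial}
{\rm(i)} If $f\in\CG$ has $2m$ continuous derivatives for an integer $m>n/4$,
then $\sum_j\ip{f,e_j}e_j$ converges uniformly to $f$.

\noindent{\rm(ii)} Let $\group=\mathbb{Z}$ act on $\R$ by shifts, with
$\Pi=[0,1]$. However the orthonormal basis of eigenfunctions is chosen and
ordered, some $f\in\CG$ is not the sum of any uniformly convergent series
$\sum_jc_je_j$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:partial}.
\end{proof}

For the usual ordering of sines and cosines, (ii) is the classical divergence
phenomenon of du Bois-Reymond. For arbitrary bounded orthonormal systems, the
phenomenon is due to Olevski\u{\i} \cite{Olevskii}. The proposition is not used
in the proof of Theorem~\ref{thm:main}.

\section{The Laplace operator on band-limited functions}
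\label{sec:band}

\subsection{Radial filters}

Call a function $a:\R\to\R$ a \kword{profile} if it is smooth and $a(t)=0$ for
all sufficiently large $t$. Let $\kappa_a$ be the inverse Fourier transform of
$\xi\mapsto a(|\xi|^2)$. This is a real Schwartz function whose value at $x$
depends only on $|x|$. For bounded continuous $f$, define the \kword{filter}
\[
T_af(x)\;:=\;\int_{\R^n}\kappa_a(x-y)f(y)\,dy .
\]
Differentiating under the integral shows that $T_af$ is smooth.
By Fact~\ref{fact:fourier},
\begin{equation}
\label{eq:calculus}
T_aT_b=T_{ab}
\qquad\text{and}\qquad
-\Delta T_a=T_{ta},
\end{equation}
where $ta$ stands for the profile $t\mapsto t\,a(t)$.

\begin{lemma}
\label{lem:filter}
Each filter maps $\CG$ into itself, and satisfies $\ip{T_af,g}=\ip{f,T_ag}$
for all $f,g\in\CG$. If $f\in\CG$ is twice continuously differentiable, then
$\Delta T_af=T_a\Delta f$.
\end{lemma}
\begin{proof}
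Since $\kappa_a(\phi x-\phi y)=\kappa_a(x-y)$ for every isometry $\phi$, the
substitution $y\mapsto\phi y$ shows that $T_af$ is invariant.
By \eqref{eq:unfold},
\[
\ip{T_af,g}\;=\;\sum_{\phi\in\group}\int_\Pi\int_\Pi
\kappa_a(x-\phi y)\,f(y)\,g(x)\,dy\,dx ,
\]
which converges absolutely since $\kappa_a$ is integrable. As
$\kappa_a(x-\phi y)=\kappa_a(y-\phi^{-1}x)$, replacing $\phi$ by $\phi^{-1}$
exchanges the roles of $f$ and $g$. For the last claim, the first and second
derivatives of $f$ are bounded on $\Pi$, and by invariance on $\R^n$. We may
hence differentiate $\int\kappa_a(y)f(x-y)\,dy$ twice under the integral.
\end{proof}

\subsection{Spaces of band-limited functions}

For $r>0$, set $\chi_r(t):=\chi(t/r)$. Define the \kword{low-pass filter} and
the space of \kword{band-limited} invariant functions as
\[
S_r\;:=\;T_{\chi_r}
\qquad\text{and}\qquad
\band_r\;:=\;\{f\in\CG\mid S_rf=f\}.
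\]
All elements of $\band_r$ are smooth. The kernel of $S_r$ is
$r^{n/2}\kappa_\chi(\sqrt r\,x)$, so differentiating the identity $f=S_rf$
gives \kword{Bernstein's inequality}
\begin{equation}
\label{eq:bernstein}
\supn{\nabla f}\;\le\;\beta\sqrt r\,\supn{f}
\qquad\text{for }f\in\band_r,\text{ where }
\beta:=\int|\nabla\kappa_\chi(x)|\,dx .
\end{equation}

\begin{proposition}
\label{prop:band}
The spaces $\band_r$ and filters $S_r$ have the following properties.
\begin{enumerate}
\item[\rm(a)] $\band_r$ has finite dimension.
\item[\rm(b)] $-\Delta$ is a symmetric operator $\band_r\to\band_r$. Hence
$\band_r$ is spanned by solutions of \eqref{eq:eigen}.
\item[\rm(c)] If $f\in\CG$, then $S_rf\in\band_{2r}$, and $S_rf\to f$
uniformly as $r\to\infty$.
\item[\rm(d)] If $e\in\eig(\lambda)$, then $S_re=\chi(\lambda/r)\,e$.
Hence $\eig(\lambda)\subset\band_r$ whenever $\lambda\le r$.
\end{enumerate}
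\end{proposition}

\begin{proof}
(a) Choose a finite set $\Gamma\subset\Pi$ such that each point of $\Pi$ is
within distance $1/(2\beta\sqrt r)$ of $\Gamma$. If $f\in\band_r$ vanishes on
$\Gamma$, the mean value theorem and \eqref{eq:bernstein} give
$\supn f\le\frac12\supn f$, so $f=0$. Thus $\dim\band_r\le|\Gamma|$.

\smallskip\noindent
(b) For $f\in\band_r$, we have $-\Delta f=-\Delta S_rf=T_{t\chi_r}f$. The
filter $T_{t\chi_r}$ commutes with $S_r$ by \eqref{eq:calculus}, so it
preserves $\band_r$. It is symmetric by Lemma~\ref{lem:filter}, and by (a)
therefore diagonalizable on $\band_r$.

\smallskip\noindent
(c) The identity $\chi_{2r}\chi_r=\chi_r$ gives $S_{2r}S_rf=S_rf$. Since
$S_rf-f$ is invariant and $\int\kappa_\chi=\chi(0)=1$,
\[
\supn{S_rf-f}\;\le\;\int|\kappa_\chi(y)|\;
\max_{x\in\Pi}\bigl|f(x-y/\sqrt r)-f(x)\bigr|\,dy .
\]
The right-hand side tends to $0$ by dominated convergence.

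\smallskip\noindent
(d) Let $s>\max\{\lambda,0\}$. The profile $a:=\chi_r-\chi(\lambda/r)\chi_s$
vanishes at $\lambda$. It is therefore of the form $a(t)=(t-\lambda)b(t)$ for a
profile $b$, namely $b(t)=\int_0^1a'(\lambda+\tau(t-\lambda))\,d\tau$.
By \eqref{eq:calculus} and Lemma~\ref{lem:filter},
\[
S_re-\chi(\lambda/r)S_se\;=\;T_ae\;=\;(-\Delta-\lambda)T_be
\;=\;T_b(-\Delta-\lambda)e\;=\;0 .
\]
Now let $s\to\infty$ and use (c).
\end{proof}

\subsection{Proof of the Fourier representation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The letters (a)--(d) refer to Proposition~\ref{prop:band}.

\step{1}\emph{Eigenvalues}.
By (d), each solution lies in some $\band_r$, and is hence smooth. Any two
eigenspaces lie in a common $\band_r$, so they are orthogonal by (b).
It follows that
\[
\sum_{\lambda\le r}k(\lambda)\;\le\;\dim\band_r\;<\;\infty
\qquad\text{for all }r>0 .
\]
A solution with $\lambda\le0$ lies in every $\band_r$, and letting $r\to0$ in
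\eqref{eq:bernstein} shows it is constant. Since constants solve
\eqref{eq:eigen} for $\lambda=0$, the smallest eigenvalue is $0$.

\step{2}\emph{Completeness}.
Choose an orthonormal basis in each eigenspace, and list these functions as
$e_1,e_2,\ldots$ in order of increasing eigenvalue. Their span contains every
$\band_r$ by (b). It is therefore uniformly dense in $\CG$ by (c), and hence
dense in $\Ltwo(\Pi)$. As this space has infinite dimension, there are
infinitely many eigenvalues. That proves (i) and (ii).

\step{3}\emph{Summation}.
If $f\in\CG$, then $S_rf\in\band_{2r}$ is a finite linear combination of the
$e_j$. By Lemma~\ref{lem:filter} and (d), its coefficients are
$\ip{S_rf,e_j}=\ip{f,S_re_j}=\chi(\mu_j/r)c_j$, so \eqref{eq:summation} follows
from (c). Conversely, uniform limits preserve continuity and invariance.
\end{proof}

\begin{remark}[Twice differentiable solutions]
\label{rem:twice}
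Suppose $e$ solves \eqref{eq:eigen}, but its second derivatives are not assumed
continuous. Since $1-\Delta$ maps the span of the $e_j$ onto itself, we can
choose $g_m$ in this span with $(1-\Delta)g_m\to(1+\lambda)e$ uniformly.
Set $u:=e-g_m$. At a point where $|u|$ is maximal, $u\,\Delta u\le0$, so
$\supn u\le\supn{(1-\Delta)u}\to0$. Consequently,
\[
(1+\mu_j)\ip{e,e_j}\;=\;\lim_m\ip{(1-\Delta)g_m,e_j}\;=\;(1+\lambda)\ip{e,e_j}.
\]
Thus $e$ is a linear combination of the finitely many $e_j$ with
$\mu_j=\lambda$, and no new solutions arise.
\end{remark}

\section{Nonlinear representation: Distances to finitely many orbits}
\label{sec:nonlinear}

A bounded set contains only finitely many tiles, since all have the same
positive volume. It follows that a bounded set contains only finitely many
points of each orbit. The minimum
\[
d_\group(x,y)\;:=\;\min_{\phi\in\group}|x-\phi y|
\]
is hence attained, and defines a metric on the orbit space $\R^n/\group$.
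We use distances to fixed orbits as coordinates: For $z_1,\ldots,z_N\in\R^n$,
set
\[
\rho(x):=\bigl(d_\group(x,z_1)^2,\ldots,d_\group(x,z_N)^2\bigr)
\qquad\text{and}\qquad
\Omega:=\rho(\R^n)\subset\R^N .
\]

\begin{theorem}
\label{thm:embedding}
Let $\group$ be crystallographic and $N=2n+1$. For Lebesgue-almost all
$(z_1,\ldots,z_N)$, the following holds.
\begin{enumerate}
\item[\rm(i)] $\Omega$ is compact, and $\rho$ induces a homeomorphism
$\R^n/\group\to\Omega$.
\item[\rm(ii)] A map $f$ from $\R^n$ to a topological space $Y$ is continuous
and invariant exactly if $f=h\circ\rho$ for a continuous $h:\Omega\to Y$.
If $Y=\R^m$, then $h$ extends continuously to $\R^N$.
\item[\rm(iii)] For almost every $x\in\R^n$, the set $\Omega$ is a smooth
$n$-dimensional submanifold of $\R^N$ near $\rho(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:embedding}.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorem 15]{AO}}]
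(a) The dimension $2n+1$ satisfies the bound
$N<2(n+\max_x|\mathrm{Stab}(x)|)$ given there, and $\Pi$ need not be exact.
The glued space of \cite[Section 6.4]{AO} is $\Pi$ with points on the same
orbit identified, and with metric $d_\group$. Since every orbit meets $\Pi$,
this is $\R^n/\group$. The definition of a $\group$-orbifold in
\cite[Appendix C.2]{AO} permits charts into quotients of $\R^n$ by discrete
groups, so the identity map is an atlas.

(b) In \cite{AO}, the map $h$ is asserted to exist on all of $\R^N$ for every
$Y$. That is impossible for any choice of $\rho$. Take $\group=\mathbb Z$, the
unit circle $Y$, and $f(x)=\exp(2\pi\mathrm{i}x)$. The loop $\rho|_{[0,1]}$ is
contractible in $\R^N$, but the loop $f|_{[0,1]}$ is not contractible in $Y$.
\end{remark}

\section{Related work and additional references}
\label{sec:related}

\noindent\textbf{In machine learning}.
Adams and Orbanz \cite[Appendices E--G]{AO} pose \eqref{eq:eigen} as a boundary
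value problem on $\Pi$. They pair up pieces of the boundary to cancel the
boundary term in Green's identity, and then apply compact Sobolev embeddings,
a spectral theorem for coercive operators, and elliptic regularity. None of
these steps is needed above. Zhang, Ertekin, Orbanz and Adams
\cite[Theorem 3.2]{ZEOA} construct the basis from orbits in the reciprocal
lattice; their assertion of uniform convergence calls for the same correction
as in Section~\ref{sec:convergence}. The map $\rho$ in
Section~\ref{sec:nonlinear} adapts the max filters of Cahill, Iverson, Mixon
and Packer \cite{CIMP} from linear to affine isometries. The dimension count in
its analysis is the one used by them and by Dym and Gortler \cite{DG}.

\topic{In crystallography}
The traditional route, which includes \cite{ZEOA}, starts from the fact that
the shifts in $\group$ form a lattice of full rank and finite index. One then
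averages the Fourier basis of the torus over a finite group; see also
\cite[Section 3]{RSW}. This is quick if the lattice is given, and it produces
explicit formulas, which our proof does not. Starting from a tiling, however,
the existence of the lattice is Bieberbach's first theorem
\cite{Bieberbach,Buser}, which then carries the main burden of the proof.
Section~\ref{sec:band} does not use that $\group$ contains even one non-trivial
shift.

\topic{In geometry}
That the Laplacian on a compact quotient has an eigenbasis was known well
before \cite{AO}, and in greater generality; see Donnelly \cite{Donnelly}.
Summing a radial kernel over the group, as in Lemma~\ref{lem:filter}, is
Selberg's method of point-pair invariants, and
Proposition~\ref{prop:band}(d) is a Euclidean case of his principle that such
kernels act on eigenfunctions by scalars \cite{Selberg}. This is the closest
precedent of our proof. In its standard form, one sums a heat kernel or a bump
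function, shows the resulting operator is compact, applies the spectral theorem
for compact operators, and passes from that operator to $\Delta$. We choose
kernels with $S_{2r}S_r=S_r$ instead. Every filtered function is then already a
fixed point of another filter, so no existence theorem for eigenvectors in
infinite dimensions is required.

\topic{In approximation theory}
The filters $S_r$ are smooth de la Vall\'ee Poussin means. These, inequality
\eqref{eq:bernstein}, and inequality \eqref{eq:nikolskii} below are classical
\cite{Nikolskii}. Pesenson \cite{Pesenson} uses sampling of band-limited
functions on a net to count eigenvalues of compact manifolds. There,
band-limited functions are defined through a spectral decomposition that is
already known to exist. We use the sampling argument in the opposite order, to
construct the decomposition. The individual tools are thus not new. Our
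contribution is their combination into a finite-dimensional proof, which we
have not seen elsewhere.

\section{Some open problems}

We leave two questions unanswered. The first is whether the spaces $\band_r$
also give a short proof of Bieberbach's theorem. The second is whether
Proposition~\ref{prop:partial}(ii) holds for every crystallographic group.
Its proof needs a uniform bound on the basis functions, and an arbitrary
eigenbasis need not satisfy one if the multiplicities are unbounded.

\appendix
\bigskip
\begin{center}\textbf{Appendix}\end{center}

\noindent
The appendix proves the two supplementary results.
Theorem~\ref{thm:main} depends on neither.

\section{Proofs I: Ordinary partial sums}
\label{app:partial}

\begin{proof}[Proof of Proposition~\ref{prop:partial}(i)]
We estimate the series in dyadic blocks.

\step{1}Let $r\ge1$ and $g\in\band_r$, and let $|g|$ be maximal at $x\in\Pi$.
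By \eqref{eq:bernstein}, $|g|\ge\frac12\supn g$ on the ball of radius
$1/(2\beta\sqrt r)$ around $x$. Set
$\delta:=\min\{1,1/(2\beta\operatorname{diam}\Pi)\}$. The set
$x+\delta r^{-1/2}(\Pi-x)$ lies in this ball and, by convexity, in $\Pi$.
Integrating $g^2$ over it shows
\begin{equation}
\label{eq:nikolskii}
\supn g\;\le\;C\,r^{n/4}\,\|g\|_{\Ltwo(\Pi)}
\qquad\text{with }C\text{ independent of }r\text{ and }g .
\end{equation}

\step{2}If $h\in\CG$ is twice continuously differentiable, then
$\Delta h\in\CG$, since $\Delta$ commutes with isometries. For $r>\mu_j$, we
have $S_re_j=e_j$, so Lemma~\ref{lem:filter} and \eqref{eq:calculus} give
\[
\ip{-\Delta h,e_j}=\ip{-S_r\Delta h,e_j}=\ip{T_{t\chi_r}h,e_j}
=\ip{h,T_{t\chi_r}e_j}=\mu_j\ip{h,e_j}.
\]
Iterating shows $\sum_j\mu_j^{2m}c_j^2=\|\Delta^mf\|_{\Ltwo(\Pi)}^2$, where
$c_j=\ip{f,e_j}$.

\step{3}Let $g$ be a sum of distinct terms $c_je_j$ with $r/2<\mu_j\le r$.
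Then $g\in\band_r$, and
\[
\supn g\;\le\;C\,r^{n/4}(r/2)^{-m}\,\|\Delta^mf\|_{\Ltwo(\Pi)} .
\]
These bounds are summable over $r=1,2,4,\ldots$, so the partial sums are
uniformly Cauchy. Their limit is in $\CG$ and agrees with $f$ in $\Ltwo(\Pi)$,
and hence everywhere.
\end{proof}

For the second part, we spell out an argument of Olevski\u{\i}'s type
\cite{Olevskii,Pelczynski}, and claim no novelty.

\begin{proof}[Proof of Proposition~\ref{prop:partial}(ii)]
Each normalized eigenfunction is $\pm1$ or of the form
$\sqrt2\cos(2\pi kx+\theta)$, so $|e_j|\le\sqrt2$. Suppose every $f\in\CG$ is a
uniformly convergent series $\sum c_je_j$. Then $c_j=\ip{f,e_j}$, and by the
uniform boundedness principle, the partial sum operators on $\CG$ have norm at
most some constant $C$. Their kernels therefore satisfy
\[
\int|K_m|\le C
\qquad\text{where}\qquad
K_m(x,y):=\sum_{j\le m}e_j(x)e_j(y).
\]
Here and below, we integrate over $[0,1]^2$.

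\step{1}\emph{Blocks concentrate on small sets}.
For $\ell\ge1$, the block $D=K_{m+\ell}-K_m$ satisfies $|D|\le2\ell$,
$\int|D|\le2C$ and $\int D^2=\ell$. For the set $E:=\{|D|>\ell/(4C)\}$, we
obtain
\[
\vol(E)\le 8C^2/\ell
\qquad\text{and}\qquad
\int_E|D|\ge\tfrac14 .
\]
The first bound is Markov's inequality, and the second follows from
$\ell=\int D^2\le2\ell\int_E|D|+\ell/2$.

\step{2}\emph{Choosing blocks of decreasing length}.
Fix an integer $q\ge2$ with $\eta:=16C^2/(q-1)\le1/24$. Let $p\in\mathbb N$,
and set $\ell_i:=q^{p-i}$ and $m_0:=0$. For $i=1,\ldots,p$, let $E_i$ be the
set above for the block $D_i:=K_{m_{i-1}+\ell_i}-K_{m_{i-1}}$, and let
$F_i:=E_i\setminus\bigcup_{j<i}E_j$. Then
\[
\int_{F_i}|D_i|\;\ge\;\tfrac14-2\ell_i\sum_{j<i}\frac{8C^2}{\ell_j}
\;\ge\;\tfrac14-\eta .
\]
We can hence choose $m_i\in\{m_{i-1},\,m_{i-1}+\ell_i\}$ with
$\int_{F_i}|K_{m_i}|\ge\frac18-\frac\eta2$.

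\step{3}\emph{Adding up}.
Since $0\le m_p-m_i\le\ell_i/(q-1)$ and $\vol(F_i)\le8C^2/\ell_i$, we have
$\int_{F_i}|K_{m_p}-K_{m_i}|\le\eta$. The sets $F_i$ are disjoint, so
\[
C\;\ge\;\sum_{i\le p}\int_{F_i}|K_{m_p}|
\;\ge\;p\Bigl(\frac18-\frac{3\eta}2\Bigr)\;\ge\;\frac p{16}.
\]
That is false for large $p$.
\end{proof}

\section{Proofs II: Embeddings}
\label{app:embedding}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
The map $\rho$ is continuous and invariant for every $z=(z_1,\ldots,z_N)$.

\step{1}\emph{Separating orbits}.
Suppose $\rho(x)=\rho(y)$ for points $x,y$ on different orbits. Then there are
$\phi_i,\psi_i\in\group$ such that
\[
\phi_ix\ne\psi_iy
\qquad\text{and}\qquad
|z_i-\phi_ix|^2-|z_i-\psi_iy|^2=0
\qquad\text{for }i=1,\ldots,N .
\]
Fix these group elements, and consider the set of all $(x,y,z)$ that satisfy
the conditions. The $i$th equation has non-zero gradient $2(\psi_iy-\phi_ix)$
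in $z_i$, and involves no other $z_j$. The set is therefore a smooth manifold
of dimension $2n+nN-N=nN-1$, and its projection onto the variable
$z\in\R^{nN}$ is a null set. There are countably many choices of group
elements, so $\rho$ separates orbits for almost every $z$.

\step{2}\emph{Topology}.
The quotient map $\R^n\to\R^n/\group$ maps each open ball onto the
$d_\group$-ball of the same radius, so it is continuous and open. The orbit
space is the image of $\Pi$, and hence compact. The continuous bijection
$\R^n/\group\to\Omega$ induced by $\rho$ is thus a homeomorphism, which proves
(i) and shows that $\rho:\R^n\to\Omega$ is open. If $f$ is continuous and
invariant, the equation $h\circ\rho=f$ defines a map $h$ on $\Omega$. It is
continuous, since $h^{-1}(U)=\rho(f^{-1}(U))$. The converse is immediate. For
$Y=\R^m$, apply Tietze's extension theorem to each coordinate of $h$.

\step{3}\emph{Smoothness}.
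After discarding another null set of $z$, we may assume that
$\phi_1z_1,\ldots,\phi_{n+1}z_{n+1}$ are affinely independent for all
$\phi_1,\ldots,\phi_{n+1}\in\group$. Each $x$ outside a countable union of
hyperplanes has a unique nearest point $w_i$ in the orbit of each $z_i$. As
orbits are locally finite, the $i$th coordinate of $\rho(y)$ is $|y-w_i|^2$ for
all $y$ near $x$. The gradients $2(x-w_i)$ span $\R^n$, because their
differences do. Thus $\rho$ is an immersion near $x$, and maps a small open
ball around $x$ onto a smooth $n$-dimensional submanifold. This image is open
in $\Omega$ by $2^\circ$, which proves (iii).
\end{proof}

\end{document}
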